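# A Short Proof of the Myopic Guarantee for Online Assortment with Reusable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller rents out products with finite capacities to an arbitrary, fixed sequence of customers, each of whom chooses from an offered assortment. Suppose that choices are substitutable, that subsets of feasible assortments are feasible, and that rental durations are independent with distributions depending only on the product. Gong et al. (2022) proved that the myopic policy then earns at least half the expected revenue of a clairvoyant who knows the customers, but not their realized choices or durations. We give a short, self-contained proof for arbitrary capacities and duration distributions. It follows the value function approach of Chan and Farias (2009) and needs one lemma: lending a unit lowers the expected optimal future revenue by at most the unit's price. To prove the lemma, we refuse one rental and reuse one random duration. The argument extends to nonincreasing prices and stochastically nondecreasing return times.

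**Keywords:** assortment optimization • reusable resources • myopic policy • value function • competitive ratio

## 1. Introduction

Rental platforms and cloud providers earn revenue from the same unit many times. They must decide what to show each customer without knowing who will come next or when busy units will return. The simplest rule is to ignore the future and maximize the expected revenue from the current customer. Gong et al. (2022, Theorem 1) showed that this rule is 1/2-competitive. In this paper, we give a simpler proof of their theorem.

Let $\phi^t(j,S)$ be the probability that customer $t$ chooses product $j$ from assortment $S$, and let $\mathcal S$ be the family of feasible assortments. We work under the two assumptions of that paper.

**Assumption 1.** *Removing products does not hurt those that remain: $\phi^t(j,S')\ge\phi^t(j,S)$ whenever $j\in S'\subseteq S\in\mathcal S$.*

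**Assumption 2.** *Each rental of product $j$ has an independent duration with distribution $F_j$ on $[0,\infty]$, whoever the customer is.*

### 1.1. Mathematical Formulation

There are $n$ products, and product $j$ has $c_j$ units. Customers $1,\dots,T$ arrive at times $0\le\tau_1\le\dots\le\tau_T$. These times and the choice models are arbitrary but fixed in advance. On seeing $\phi^t$, the seller offers a set $S\in\mathcal S$ of products in stock, and the customer chooses at most one of them according to $\phi^t$. A unit lent at time $\tau$ for duration $D$ is available again from time $\tau+D$ on.

The payment for a rental of product $j$ may depend on its duration and has mean $r_j\ge0$. Since the duration is independent of the decision to lend, crediting each rental with $r_j$ leaves expected revenues unchanged. The benchmark OPT is the largest expected revenue of a policy that knows the whole instance but cannot foresee realized choices or durations.

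The family $\mathcal S$ is closed under taking subsets. Gong et al. (2022) use this implicitly in the last inequality of their proof of Theorem 1, and the theorem fails without it. For example, let $\mathcal S=\{\emptyset,\{1,2\}\}$, with unit prices and capacities. Suppose product 1 never returns, product 2 returns at once, the first customer wants product 1, and all others want product 2. Serving the first customer earns 1 in total, whereas turning that customer away earns $T-1$.

### 1.2. Our Contributions

Write $R_t(S)=\sum_{j\in S}r_j\phi^t(j,S)$. The *myopic policy* offers a feasible in-stock assortment that maximizes $R_t$, breaking ties arbitrarily. Let ALG be its expected revenue. We prove $\mathrm{ALG}\ge\mathrm{OPT}/2$ in the model above from two facts about a slightly strengthened clairvoyant:

1. Skipping a customer costs her at most the myopic revenue from that customer.
2. Lending a unit costs her at most its price in expected future revenue.

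Her value, evaluated at the state of the myopic policy, therefore falls in each period by at most twice the myopic revenue in expectation. Summing over periods gives the theorem.

### 1.3. Challenges and New Techniques

The difficulty is that one long rental can block many short ones, so the second fact is false for a fixed realization of the duration. Gong et al. (2022) overcome this in four steps. They reduce to unit capacities and split the clairvoyant's sales according to what the myopic policy has in stock. They then couple the two executions through queues of duration samples, which must be shown to preserve distributions. Finally, they charge the blocked sales injectively to myopic sales.

We never run the two policies together, and we need none of these four steps. Instead we account for one rental at a time. A seller whose unit is away for a random duration $D$ can follow the plan she would have used with the unit in stock. She refuses the plan's first rental of that unit and pretends that it lasts $D$. The real rental began no later than the pretended one, so it ends no later, and only one sale is lost.

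### 1.4. Related Work

The outline of our proof is due to Chan and Farias (2009). For stochastic depletion problems, they obtain the factor 1/2 from monotonicity of the value function and an "immediate rewards" property, which they verify by simulating fictitious items. Depleted items do not return in their model. Our Lemma 1 shows that their property holds for reusable units after averaging over the duration. The idea of giving a later rental the duration of an earlier one comes from the queue coupling of Gong et al. (2022). Allowing a dynamic program to offer out-of-stock products is a common device; see, for example, Rusmevichientong et al. (2020).

Several later analyses treat the special case of matching. Baek and Wang (2023) use a variant of the queue argument with stacks. Niazadeh and Udwani (2026, Section 4.4) sketch a proof through an LP-free certificate. Bei et al. (2026) obtain the factor 1/2 on the way to a better ratio for Ranking. They process resources in priority order, couple whole sequences of durations, compare schedules by induction, and charge requests to their benchmark owners. This argument is short, but it relies on a fixed priority order, which a myopic assortment policy need not have. Udwani (2024, Appendix B.1) describes an approach through submodular order functions. For stochastic durations, it compares a nonadaptive greedy policy with a benchmark that does not observe durations.

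### 1.5. Outline

Sections 2.1–2.3 contain the complete proof. Section 2.4 gives an extension that the proof does not need, and Section 3 concludes.

## 2. Competitive Ratio of Myopic Policy

### 2.1. Notation

A *state* is a vector $a$ whose entry $a_u\in[0,\infty]$ is the time from which unit $u$ is available. The initial state is $\mathbf 0$. We write $a[u\leftarrow x]$ for the state obtained by setting $a_u$ to $x$. Unit $u$ is *idle* for customer $t$ if $a_u\le\tau_t$, and $I_t(a)$ is the set of products with an idle unit. The myopic revenue from customer $t$ in state $a$ is

$$g_t(a)=\max\{R_t(S): S\in\mathcal S,\ S\subseteq I_t(a)\}.$$

### 2.2. From the Clairvoyant to a Value Function

A *relaxed seller* knows the instance and may offer any $S\in\mathcal S$, in stock or not. When the customer chooses $j$, she either lends an idle unit of $j$ and earns $r_j$, or refuses and earns nothing. She learns the duration of a rental as soon as she has lent the unit.

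Let $V_t(a)$ be her optimal expected revenue from customers $t,\dots,T$ starting in state $a$, with $V_{T+1}=0$. Only the position of each $a_u$ among the arrival times matters, so this is a finite dynamic program and has an optimal policy. She can follow any clairvoyant policy, and she can treat units as returning later than they do. Hence

$$\mathrm{OPT}\le V_1(\mathbf 0),\qquad V_t(a)\text{ is nonincreasing in each }a_u. \tag{1}$$

**Theorem 1** (Gong et al. 2022)**.** *In the model of Section 1.1, under Assumptions 1 and 2, $\mathrm{ALG}\ge\frac12\,\mathrm{OPT}$.*

**Proof.** If the relaxed seller offers $S$ to customer $t$ in state $a$, her expected revenue from that customer is at most

$$\sum_{j\in S\cap I_t(a)}r_j\phi^t(j,S)\le R_t\big(S\cap I_t(a)\big)\le g_t(a),$$

by Assumption 1 and the feasibility of $S\cap I_t(a)$. Serving the customer cannot decrease any entry of the state, so (1) gives

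$$V_t(a)\le g_t(a)+V_{t+1}(a). \tag{2}$$

Now run the myopic policy, drawing each duration when its rental starts. Let $A_t$ be the state when customer $t$ arrives, and let $X_t$ be the revenue credited for that customer. Then $\mathbb E X_t=\mathbb E\,g_t(A_t)$.

Condition on $A_t$ and on the unit, if any, lent to customer $t$. If none is lent, then $X_t=0$ and $A_{t+1}=A_t$. If unit $u$ of product $j$ is lent, then $X_t=r_j$ and $A_{t+1}=A_t[u\leftarrow\tau_t+D]$ for a fresh $D\sim F_j$, so Lemma 1 below applies. Averaging over these cases,

$$\mathbb E\,V_{t+1}(A_t)\le\mathbb E X_t+\mathbb E\,V_{t+1}(A_{t+1}). \tag{3}$$

By (2) and (3),

$$\mathbb E\,V_t(A_t)-\mathbb E\,V_{t+1}(A_{t+1})\le 2\,\mathbb E X_t.$$

Summing over $t$ gives $\mathrm{OPT}\le V_1(\mathbf 0)\le2\,\mathrm{ALG}$. □

### 2.3. Single-Refusal Technique

**Lemma 1.** *For every state $a$, customer $t$, and unit $u$ of product $j$,*

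$$V_{t+1}(a)\le r_j+\mathbb E_{D\sim F_j}\,V_{t+1}\big(a[u\leftarrow\tau_t+D]\big).$$

**Proof.** Let $\pi$ be a policy attaining $V_{t+1}(a)$. Draw $D\sim F_j$ and start a relaxed seller in state $a[u\leftarrow\tau_t+D]$. She runs $\pi$ as though she had started in $a$, with one change. The first time $\pi$ lends $u$, say at time $\sigma\ge\tau_t$, she refuses the customer and reports $D$ to $\pi$ as the duration of that rental.

For each value of $D$, this is a feasible policy. Indeed, $\pi$ does not lend $u$ again before time $\sigma+D\ge\tau_t+D$, by which time $u$ has really returned. Her expected revenue is therefore at most $\mathbb E\,V_{t+1}(a[u\leftarrow\tau_t+D])$.

Nothing that $\pi$ sees before the report depends on $D$, so the report is a fresh sample from $F_j$. Thus $\pi$ runs with its usual distribution and records expected revenue $V_{t+1}(a)$. The seller collects all of this revenue except at most one payment $r_j$. □

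This completes the proof of Theorem 1.

### 2.4. Generalizations and Extensions

The proof uses only that an earlier rental pays no less and ends no later in distribution. To make this precise, let a rental of product $j$ to customer $t$ have mean payment $r_{jt}\ge0$ and an independent duration $D_{jt}$. Define $R_t$, $g_t$, $V_t$, and OPT with these data.

**Theorem 2.** *In this model, suppose Assumption 1 holds and let $\alpha,\gamma\in(0,1]$. Suppose that for all products $j$, customers $s<t$, and times $x$,*

$$\gamma\, r_{jt}\le r_{js},\qquad \mathbb P(\tau_s+D_{js}>x)\le\mathbb P(\tau_t+D_{jt}>x). \tag{4}$$

*Then any policy that always offers a feasible in-stock assortment $S$ with $R_t(S)\ge\alpha\, g_t(a)$, where $a$ is its current state, earns at least $\frac{\alpha\gamma}{\alpha+\gamma}\,\mathrm{OPT}$ in expectation.*

We prove this by backward induction, which also gives an algebraic check of Lemma 1.

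**Proof.** Let each unit inherit the payments and duration distributions of its product. For a function $f$ of the state, set $L_{ut}f(a)=\mathbb E f(a[u\leftarrow\tau_t+D_{ut}])$. Represent no sale by a dummy unit $0$, with $r_{0t}=0$ and $L_{0t}f=f$.

An assortment and a lending rule determine the probability $p_v$ that each unit $v$ is lent. Let $P_t(a)$ be the set of probability vectors that the relaxed seller can obtain in this way. Then

$$V_t(a)=\max_{p\in P_t(a)}\sum_v p_v\big(r_{vt}+L_{vt}V_{t+1}(a)\big).$$

Statements (1) and (2) hold as before. Fix a unit $u\ne0$ and a customer $s$, and put $\rho=r_{us}/\gamma$. We claim that

$$V_t\le\rho+L_{us}V_t\qquad\text{for }s<t\le T+1. \tag{5}$$

This is clear for $t=T+1$. Suppose it holds for $t+1$, where $t>s$. For $v\ne u$, the averaging operators $L_{vt}$ and $L_{us}$ commute, so

$$r_{vt}+L_{vt}V_{t+1}\le\rho+L_{us}\big(r_{vt}+L_{vt}V_{t+1}\big).$$

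For $v=u$, condition (4) and the monotonicity in (1) give

$$r_{ut}+L_{ut}V_{t+1}\le\rho+L_{us}V_{t+1}.$$

Let $p$ attain $V_t(a)$, and obtain $p'$ by moving the mass of $u$ to $0$. This amounts to refusing to lend $u$, so $p'\in P_t(a[u\leftarrow x])$ for every $x$. Averaging the preceding inequalities with weights $p_v$ yields

$$V_t(a)\le\rho+L_{us}\Big[\sum_v p'_v\big(r_{vt}+L_{vt}V_{t+1}\big)\Big](a)\le\rho+L_{us}V_t(a),$$

which proves (5).

Now repeat the proof of Theorem 1, using (5) in place of Lemma 1 and $\mathbb E\,g_t(A_t)\le\mathbb E X_t/\alpha$. This gives

$$\mathbb E\,V_t(A_t)-\mathbb E\,V_{t+1}(A_{t+1})\le\Big(\frac1\alpha+\frac1\gamma\Big)\mathbb E X_t,$$

and summing over $t$ finishes the proof. □

Taking $\gamma=1$ recovers the ratio $\alpha/(1+\alpha)$ of Gong et al. (2022, Corollary 1). Taking $\alpha=1$ sharpens the ratio $\gamma/2$ of their Corollary 2 to $\gamma/(1+\gamma)$. Their Theorem 2 shows that some restriction on customer-dependent durations is necessary.

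**Remark.** The ratio in Theorem 2 is tight. Take two single-unit products that never return, and allow assortments of size at most one. Customer 1 accepts either product, with $r_{11}=\gamma$ and $r_{21}=\gamma/\alpha$. Customer 2 accepts only product 1, with $r_{12}=1$ and $r_{22}=0$. The policy may offer product 1 first and earn $\gamma$, whereas $\mathrm{OPT}=1+\gamma/\alpha$.

## 3. Conclusions

Under substitutable choice and product-dependent durations, the myopic guarantee for reusable products follows from the same telescoping sum as for products that never return. The only additional step is Lemma 1. Although one long rental can block many sales, a seller who reuses its duration needs to give up only one.

## References

Baek J, Wang S (2023) Leveraging reusability: Improved competitive ratio of greedy for reusable resources. Preprint, arXiv:2304.03377.

Bei X, Tang ZG, Wu W (2026) Beating one half for online bipartite matching with reusable resources. Preprint, arXiv:2610.01993.

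Chan CW, Farias VF (2009) Stochastic depletion problems: Effective myopic policies for a class of dynamic optimization problems. *Math. Oper. Res.* 34(2):333–350.

Gong XY, Goyal V, Iyengar GN, Simchi-Levi D, Udwani R, Wang S (2022) Online assortment optimization with reusable resources. *Management Sci.* 68(7):4772–4785.

Niazadeh R, Udwani R (2026) Modern primal-dual frameworks for prior-free online resource allocation. Preprint, arXiv:2606.15501.

Rusmevichientong P, Sumida M, Topaloglu H (2020) Dynamic assortment optimization for reusable products with random usage durations. *Management Sci.* 66(7):2820–2844.

Udwani R (2024) Optimality of non-adaptive algorithms in online submodular welfare maximization with stochastic outcomes. Preprint, arXiv:2403.18059.
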